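# The Memory–Accuracy Trade-off of Density-Based Clustering over a Stream of Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream algorithms for clusters of arbitrary shape cover the dense region with micro-clusters and store all of them, so their memory caps their resolution. We determine what is possible when the micro-clusters do not fit. Suppose that $T$ independent points arrive from an $\alpha$-Hölder density on $[0,1]^d$, with $d$ and $\alpha\le 1$ fixed. For every fixed $\varepsilon>0$, a one-pass algorithm with $M\,\mathrm{polylog}\,T$ bits estimates the density cluster tree, restricted to any $M$ points named in advance, with error

$$O(T^{\varepsilon})\cdot\max\left\{T^{-\alpha/(2\alpha+d)},\ (TM)^{-\alpha/(2\alpha+2d)}\right\}.$$

We prove a lower bound with the same two exponents, already for two named points. Thus restricting the memory to polylogarithmic size has the same effect on the optimal exponent as doubling the dimension. No assumption is made on the number or shape of the clusters, and no density gap between clusters and noise is required. The main tool is a way to contract a graph that changes whenever it is looked at.

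**Keywords:** Density based clustering, Data streams, Cluster tree, Memory lower bounds.

## 1 Introduction

Sensors and network monitors produce far more data than can be kept, and the regions where such data concentrate are seldom round. DenStream, by Cao, Ester, Qian and Zhou [5], summarizes these regions by small dense micro-clusters and links neighboring ones on request. As its authors observe, there are many more micro-clusters than natural clusters.

We ask whether this cost is necessary. A histogram with $M$ cells has bias of order $M^{-\alpha/d}$ on an $\alpha$-Hölder density, however long the stream is. To keep improving with the stream, an algorithm must meet three requirements.

1. *Memory below the size of the shape.* It must follow a winding cluster without storing the cells that the cluster occupies.
2. *One pass.* A cell that has been forgotten can be examined again only through new points.
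3. *No gap between clusters and noise.* A continuous density takes all intermediate values, so many cells may lie near any given threshold.

The last two requirements interact badly. A cell near the threshold looks dense on one visit and sparse on the next, and there is no room to record the first verdict. So there is no fixed graph of dense cells on which a connectivity algorithm could be run.

We give an algorithm that meets all three requirements for independent, identically distributed points. Its main features are as follows.

- It works for every distribution on $N$ cells with a known adjacency graph of bounded degree. With $M\,\mathrm{polylog}$ bits it finds the cluster tree of $M$ named cells in $(N/M)^{1+\varepsilon}\,\mathrm{polylog}$ times the stream length needed to estimate the density of one cell (Theorem 4.1).
- It never makes the verdicts on borderline cells consistent. It averages over a short ladder of thresholds, and a counting argument shows that these cells cannot obstruct every rung (Lemma 4.5).
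- For $\alpha$-Hölder densities with $\alpha\le1$ in fixed dimension, it attains the rate in the abstract (Theorem 6.1). No one-pass algorithm improves either exponent (Theorem 6.2).

Section 2 reviews earlier work and Section 3 sets up the definitions. Section 4 gives the algorithm and its analysis, and Section 5 discusses its scope. Section 6 proves the matching bounds on accuracy, and Section 7 concludes.

## 2 Related work

Density-based clusters go back to Hartigan [14] and to DBSCAN [13]. Chaudhuri and Dasgupta [6] gave finite-sample guarantees for the cluster tree, and Eldridge, Belkin and Wang [12] introduced the error in merge heights that we use. With unrestricted memory, the optimal rate for Hölder densities is $T^{-\alpha/(2\alpha+d)}$ up to logarithms; see Wang, Lu and Rinaldo [23].

DenStream [5] and the grid method D-Stream [7] store a cover of the dense region. The three-pass algorithm of Mo, Song and Ding [18] has an approximation guarantee, and also stores a net of the data. We know of no earlier result that determines the rate when the memory is smaller than such a cover.

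For a *fixed* graph, random walks decide connectivity in small space [1]. Broder, Karlin, Raghavan and Upfal [4] introduced walks between landmarks, and Kosowski [16] obtained time $\tilde O(\max\{N^2/M,|E|\})$ with space $M$. Even with consistent verdicts, these walks would take about $(N/M)^2$ successive density tests, where the optimal rate allows about $N/M$. A faster algorithm for fixed graphs would not by itself give our result, because it would still need consistent verdicts.

Several of our tools are borrowed. Long jumps weighted by ball size are inspired by Kleinberg's small-world models [15], and the induction in Lemma 4.3 resembles the analysis of the emulators of Thorup and Zwick [22]. Contracting a graph by walks between terminals is used in [4, 11]. Strong components and Property 3.1 are due to Benczúr and Karger [2]. Lemma 4.2 is a hypercontractive inequality, proved by the usual induction [19]. The last stage is Borůvka's algorithm [3] with random mating.

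Our lower bound follows the information method of Shamir [21] and Dagan and Shamir [8]. Related quadratic bounds for Boolean functions under random queries are due to Raz and Zhan [20] and Dinur [9].

## 3 Fundamental Concepts

**DEFINITION 3.1.** (*merge height*) For a continuous density $f$ on $[0,1]^d$, the merge height $m_f(x,y)$ is the supremum, over continuous paths from $x$ to $y$, of the minimum of $f$ on the path.

Two points share a component of $\{f\ge\theta\}$ for every $\theta<m_f(x,y)$ and for no $\theta>m_f(x,y)$. So the merge heights of a set of points describe its cluster tree. We first treat a discrete version that needs no smoothness.

**DEFINITION 3.2.** (*cell model*) Let $\Gamma$ be a connected graph on $N\ge2$ cells with degrees at most $\Delta$, where $\Delta\ge4$. It is known to the algorithm and, like a grid, takes no working memory. The stream consists of independent cells with an unknown law $p$. For a given $\varphi\in(0,1]$, the *height* of a cell is $h(v)=\min\{1,p(v)/\varphi\}$. For $u\ne v$, let $m(u,v)$ be the maximum, over paths from $u$ to $v$, of the least height on the path. Put $m(u,u)=1$.

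Concatenating paths gives

$$m(u,w)\ge\min\{m(u,v),m(v,w)\}. \tag{3.1}$$

For $\theta\le1$, the relation $m(u,v)\ge\theta$ is therefore an equivalence. We call its classes *$\theta$-classes*.

Fix $\varepsilon\in(0,1]$, an accuracy $\gamma\in(0,1)$, an integer $1\le M\le N$ and a set $Q$ of at most $M$ query cells. Put

$$n=N/(\gamma\varphi),\qquad J=10+\lceil 21/\varepsilon\rceil .$$

Let $\Lambda$ be the least power of two above $C_0\log n$, for a sufficiently large constant $C_0=C_0(J,\Delta)$. In particular, $3(30J\ln\Lambda)^J\le\Lambda$. A probability is *negligible* if it is $e^{-\Omega(\Lambda)}$. All our union bounds have $n^{O(1)}\Lambda^{O(J)}$ terms, so they preserve negligibility.

A *kernel* on a finite set $U$ is a symmetric nonnegative matrix $c$ with row sums at most 1. Write $c(X,Y)=\sum_{x\in X,y\in Y}c(x,y)$.

**DEFINITION 3.3.** (*strong set*) A set $Z\subseteq U$ is $\sigma$-strong if $c(Y,Z\setminus Y)\ge\sigma$ whenever $\emptyset\ne Y\subsetneq Z$.

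**PROPERTY 3.1.** *The maximal $\sigma$-strong sets partition $U$. For any $k\ge1$ of them, the unordered pairs that join two different ones have total weight at most $\sigma(k-1)$.*

*Proof.* Singletons are strong. The union of two intersecting strong sets is strong, since each of its cuts splits one of them. This gives the partition. The union of $k\ge2$ maximal sets is not strong, so it has a cut of weight below $\sigma$. That cut splits none of the $k$ sets. Apply induction to its two sides. ∎

**DEFINITION 3.4.** (*network*) Let $U$ have at most $N$ vertices, each lying over a cell, and extend $m$ to $U$ through these cells. A $(\theta,\delta)$-network is a kernel $c$ on $U$ with two properties.

- *Soundness:* $c(u,v)>0$ implies $m(u,v)\ge\theta-\delta$.
- *Completeness:* the vertices over any one $\theta$-class are contained in a $(1/\Delta)$-strong set.

A *call* at $u$ returns $v$ with probability $c(u,v)$ and returns $\bot$ otherwise, independently of earlier calls.

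Networks are never stored. We only implement their calls.

**DEFINITION 3.5.** (*snapshot*) A snapshot of $c$ is a random graph on $U$ in which each pair $u\ne v$ is an edge independently with probability $1-e^{-\Lambda c(u,v)}$.

**PROPERTY 3.2.** *A snapshot can be explored adaptively with a Poisson number of calls, of mean $\Lambda$, per exposed vertex. Except with negligible probability, its degrees are at most $2\Lambda$ and the vertices over each $\theta$-class lie in one component.*

*Proof.* To expose $u$, make $\mathrm{Poisson}(\Lambda)$ calls at $u$. Record an edge to each returned vertex other than $u$ that is not yet exposed. Edges to exposed vertices were decided earlier. By Poisson splitting and the symmetry of $c$, this gives the required law. Each degree is dominated by $\mathrm{Poisson}(\Lambda)$, which gives the degree bound.

Let $Z$ be $(1/\Delta)$-strong. The snapshot contains the union of $\lfloor\Lambda/\Delta\rfloor$ independent random graphs with edge probabilities $1-e^{-\Delta c(u,v)}$. Add them to $Z$ one at a time. While $Z$ is disconnected, each component gains an outgoing edge with probability at least $1-1/e$. Hence the expected number of components, minus one, is multiplied by at most $1-(1-1/e)/2<0.7$ each time. ∎

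## 4 Clustering Algorithm

The algorithm has two parts: a hierarchy of networks on smaller and smaller vertex sets, and a final stage that builds a tree on the smallest set.

Put $N_i=N\Lambda^{-(J-10)i}$, and let $L\ge0$ be least such that $N_L<M\Lambda^J$. Then $N_L\ge M$, that is,

$$\Lambda^{(J-10)L}\le N/M. \tag{4.1}$$

Put $\delta_L=1/\lceil2\Lambda/\gamma\rceil$ and $\delta_i=\Lambda^{i-L}\delta_L$. The thresholds in use are

$$\Theta_L=\{0,\delta_L,2\delta_L,\dots,1\},\qquad \Theta_i=\{\theta-r\delta_i:\ \theta\in\Theta_{i+1},\ 0\le r<\Lambda\}.$$

Each of these sets has $O(n\Lambda)$ members. Level $i$ consists of a set $U_i$, a designated vertex over each query cell, and kernels $c_{i,\theta}$ on $U_i$ for $\theta\in\Theta_i$. It is *valid* if $|U_i|\le N_i$ and every $c_{i,\theta}$ is a $(\theta,\delta_i)$-network.

**4.1 Density Tests.** Let $\eta=\delta_0/2$. Divide the stream into *rounds* of $b=\lceil\Lambda^5/(\varphi\eta^2)\rceil$ points. To *test* a cell $v$ at threshold $\theta$, count its occurrences in the next round and put $\hat h=\min\{1,\text{count}/(\varphi b)\}$. Using a fresh coin, accept with probability

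$$g\big(\Lambda(\hat h-\theta+\eta)/\eta\big),\qquad g(z)=1/(1+e^{-z}).$$

By Chernoff's bound, $|\hat h-h(v)|\le\eta/\Lambda^2$ except with negligible probability.

We analyze *ideal* tests. An ideal test always accepts if $h(v)\ge\theta$ and always rejects if $h(v)<\theta-2\eta$. Otherwise it uses the rule above, with $\hat h$ clamped to $h(v)\pm\eta/\Lambda^2$. The real and ideal runs can be coupled to agree except with negligible probability. The same holds when random choices are rounded to $O(\Lambda)$ bits. From now on all tests are ideal.

Let $U_0$ be the set of cells. A call to $c_{0,\theta}$ at $u$ picks each neighbor $v$ with probability $1/\Delta$, and tests $u$ and $v$ in two rounds. It returns $v$ if both tests accept. In all other cases it returns $\bot$.

**LEMMA 4.1.** *Level 0 is valid.*

*Proof.* Let $q(v)$ be the acceptance probability of $v$, which is the same in every round. For adjacent cells, $c_{0,\theta}(u,v)=q(u)q(v)/\Delta$. This is symmetric. It vanishes unless both heights are at least $\theta-\delta_0$, and it equals $1/\Delta$ if both are at least $\theta$. A $\theta$-class is a single cell or a connected set of cells of height at least $\theta$, so it is $(1/\Delta)$-strong. ∎

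We will run many *threads* at once, each with private coins and one test per round. Each thread sees independent tests. Different threads are dependent, because they read the same points. The smooth acceptance rule limits this dependence, however many rounds are shared.

**LEMMA 4.2.** *Let two threads run for a fixed number of rounds. Let $E$ and $E'$ be events determined by their respective private coins and test answers. Then, with $\rho=3/\Lambda$,*

$$\Pr(E\cap E')\le\big(\Pr(E)\Pr(E')\big)^{1-\rho}.$$

*Proof.* Consider one round, given the past, with answers $X$ and $Y$. Both $\ln g$ and $\ln(1-g)$ are 1-Lipschitz. So conditioning on the points of the round changes the probability of an answer by a factor within $e^{\pm2/\Lambda}$. Given these points, $X$ and $Y$ are independent. Hence their joint law is within a factor $1\pm\rho$ of the product of its marginals.

Let $F=F(X)$ and $F'=F'(Y)$ be nonnegative with mean 1. Put $a=\mathbb E|F-1|$ and $a'=\mathbb E|F'-1|$. Then

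$$\mathbb E[FF']=1+\mathbb E[(F-1)(F'-1)]\le1+\rho aa'\le e^{\rho a^2/2}e^{\rho a'^2/2}.$$

For $s=1/(1-\rho)$, the inequalities of Jensen and Pinsker give $\ln\|F\|_s\ge\rho\,\mathbb E[F\ln F]\ge\rho a^2/2$. By scaling, $\mathbb E[FF']\le\|F\|_s\|F'\|_s$ for all nonnegative $F,F'$.

Let $P_t$ be the probability of $E$ given the first thread's private coins and first $t$ answers. Define $P'_t$ likewise. The law of a thread's next answer depends only on its own history. The last inequality therefore shows that $(P_tP'_t)^{1-\rho}$ is a supermartingale. Its final value is the indicator of $E\cap E'$. Its initial mean is at most $(\Pr(E)\Pr(E'))^{1-\rho}$, by independence of the private coins and concavity. ∎

**4.2 Walking in a Snapshot.** Suppose that level $i<L$ is valid. A new $\Lambda^J$-wise independent hash function selects each vertex of $U_i$ with probability $\Lambda^{1-J}$. The set $A$ of *terminals* consists of the selected vertices and the designated ones. It is the same for all thresholds.

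Algorithm 1 walks from one terminal to the next. Write $D$ for distance in the snapshot, and $B(u,r)$ and $B^\circ(u,r)$ for closed and open balls. Let $B_j(u)$ be the largest closed ball around $u$ with at most $\Lambda^j$ vertices. Breadth-first search finds it by exposing at most $\Lambda^j$ vertices.

---

**Algorithm 1 Strand** $(i,\theta,a)$

1. Begin a fresh snapshot $G$ of $c_{i,\theta}$, and set $u\leftarrow a$.
2. Repeat $\Lambda^{J+7}$ times:
   - Choose a scale $j\in\{1,\dots,J\}$ with probability $\Lambda^{-j}$, or no scale with the remaining probability.
   - If a scale was chosen, pick each $v\in B_j(u)$ with probability $\Lambda^{-j}$. If some $v$ was picked and $u\in B_j(v)$, set $u\leftarrow v$.
   - If $u\in A$, return $u$.
3. Return $\bot$.

---

Given $G$, the probability of a step from $u$ to another vertex $v$ of its component is

$$k_G(u,v)=\sum_{j=1}^J\Lambda^{-2j}\,\mathbf 1\big[\,|B(u,D(u,v))|\le\Lambda^j\text{ and }|B(v,D(u,v))|\le\Lambda^j\,\big].$$

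This is symmetric. Let $w_\theta(a,a')$ be the probability that Strand$(i,\theta,a)$ returns $a'$. Reversing paths shows that $w_\theta$ is a kernel on $A$.

For a real function $\psi$ on a component of $G$, define the energy

$$\mathcal E(\psi)=\sum_{\{u,v\}}k_G(u,v)(\psi(u)-\psi(v))^2 .$$

We use the following standard identity [10, 17]. Suppose that the walk on the component is irreducible, and let $X,Y$ be disjoint nonempty subsets. Let $\psi(v)$ be the probability that the unstopped walk from $v$ meets $X$ before $Y$. Then

$$\mathcal E(\psi)=\sum_{x\in X}\Pr\nolimits_x(\text{at positive times, the walk meets }Y\text{ before }X). \tag{4.2}$$

**LEMMA 4.3.** *Let $G$ have degrees at most $2\Lambda$. If $u,v$ lie in one component and $|B^\circ(u,D(u,v))|\le\Lambda^J$, then every $\psi$ satisfies*

$$|\psi(u)-\psi(v)|\le\tfrac13\Lambda^3\sqrt{\mathcal E(\psi)}.$$

*Proof.* By scaling, it suffices to bound the difference by $\Lambda^3/3$ when $\mathcal E(\psi)\le1$. We show by induction on $j\le J$ that

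$$|B^\circ(u,D(u,v))|\le\Lambda^j\quad\Longrightarrow\quad|\psi(u)-\psi(v)|\le R_j:=\Lambda^2(30J\ln\Lambda)^j .$$

For $j=0$, the vertices are equal or adjacent. Adjacent vertices have $k_G\ge\Lambda^{-4}$, since $2\Lambda+1\le\Lambda^2$.

Now let $|B^\circ(u,D(u,v))|\le\Lambda^{j+1}$, and move along a shortest path from $u$ to $v$. Suppose that we are at $x$, at distance $\ell\ge1$ from $v$. The ball $B^\circ(x,\ell)$ lies in $B^\circ(u,D(u,v))$, so it has at most $\Lambda^{j+1}$ vertices. Advance by $t=\max\{1,\lfloor\ell/5\rfloor\}$ to a vertex $y$. There are two cases.

1. One of $B^\circ(x,t)$ and $B^\circ(y,t)$ has at most $\Lambda^j$ vertices. Then $|\psi(x)-\psi(y)|\le R_j$ by induction.
2. Both are larger. Then $t\ge2$, so $5t\le\ell$. Let $X$ and $Y$ be the $\Lambda^j$ vertices nearest to $x$ and to $y$. By induction, $\psi$ is within $R_j$ of $\psi(x)$ on $X$, and within $R_j$ of $\psi(y)$ on $Y$. If the sets meet, then $|\psi(x)-\psi(y)|\le2R_j$. Otherwise take any $x'\in X$ and $y'\in Y$. Their distance is below $3t$, and the balls of that radius around them lie in $B^\circ(x,5t)$. Hence $k_G(x',y')\ge\Lambda^{-2j-2}$. There are $\Lambda^{2j}$ such pairs, so one has $|\psi(x')-\psi(y')|\le\Lambda$. Thus $|\psi(x)-\psi(y)|\le2R_j+\Lambda$.

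Each move changes $\psi$ by at most $3R_j$ and covers at least a ninth of the remaining distance. Since $D(u,v)\le\Lambda^{j+1}$, there are at most $10J\ln\Lambda$ moves. This completes the induction, and $R_J\le\Lambda^3/3$. ∎

Write $A(C)$ for the terminals over a class $C$.

**LEMMA 4.4.** *Except with negligible probability over the hash function, the following holds for every $\theta\in\Theta_i$. Let $C$ be a $\theta$-class, and let $C'$ be the $(\theta-\delta_i)$-class containing it. If $S\subseteq A$ contains some but not all of $A(C)$, then*

$$w_\theta\big(S\cap A(C'),\ A(C')\setminus S\big)\ge\tfrac12\Lambda^{-6}.$$

*Proof.* Fix $\theta$ and a vertex $v$. Consider two bad events:

- The component of $v$ in $G$ has at least $\Lambda^J$ vertices, and the $\Lambda^J$ nearest to $v$ include no terminal. Ties are broken by name.
- The unstopped walk from $v$ visits $\Lambda^J$ distinct vertices at positive times, and the first $\Lambda^J$ of them include no terminal.

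The snapshot and the unstopped walk are independent of the new hash function. So each event has probability at most $(1-\Lambda^{1-J})^{\Lambda^J}\le e^{-\Lambda}$. By Markov's inequality and a union bound, all but a negligible fraction of hash functions make these events negligible for all $v$ and $\theta$. Fix such a function. This choice does not depend on $S$.

Call $G$ *good* if it satisfies the conclusions of Property 3.2 and the first bad event occurs at no vertex. Let $G$ be good, and consider a component with a terminal. Each vertex $v$ in it has a nearest terminal $a(v)$, and Lemma 4.3 applies to the pair $v,a(v)$.

We first bound the length of a strand. For a nonterminal $v$, apply (4.2) with $X=\{v\}$ and with $Y$ the terminals of the component. By Lemma 4.3, the walk from $v$ reaches a terminal before returning with probability at least $\Lambda^{-6}$. So, except with negligible probability, a strand visits no nonterminal more than $\Lambda^7$ times. It also visits fewer than $\Lambda^J$ nonterminals, unless the second bad event occurs. Hence the limit of $\Lambda^{J+7}$ steps cuts it off with negligible probability.

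In a good snapshot, $A(C)$ lies in one component $H$. By soundness and (3.1), all of $H$ lies over $C'$. Since $H$ has terminals both inside and outside $S$, it has an edge $xy$ with $a(x)\in S$ and $a(y)\notin S$. Apply (4.2) with $X=S\cap H$ and $Y=(A\cap H)\setminus S$. Lemma 4.3, used for the three pairs $(x,a(x))$, $(x,y)$ and $(y,a(y))$, gives $1\le\Lambda^3\sqrt{\mathcal E(\psi)}$. So the sum in (4.2) is at least $\Lambda^{-6}$. Average over $G$, and subtract the negligible losses from bad snapshots and from the step limit. ∎

**4.3 Coarsening.** Lemma 4.4 does not say that $A(C)$ is strong. The weight leaving $S$ may go to borderline terminals in $A(C')\setminus A(C)$, each of which is reached only rarely. A lower threshold attaches those terminals reliably, but it brings in borderline terminals of its own. We now show that this cannot continue for $\Lambda$ thresholds in a row.

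Let $U_{i+1}=A\times\{1,\dots,\Lambda^8\}$. The vertex $(a,t)$ lies over the cell of $a$, and $(a,1)$ is designated when $a$ is.

---

**Algorithm 2 Call** $(i+1,\theta,(a,t))$

1. With probability $1/2$, set $a'\leftarrow a$. Otherwise choose $r$ uniformly from $\{0,\dots,\Lambda-1\}$ and set $a'\leftarrow$ Strand$(i,\theta-r\delta_i,a)$.
2. If $a'=\bot$, return $\bot$. Otherwise return $(a',t')$, with $t'$ uniform in $\{1,\dots,\Lambda^8\}$.

---

This implements the kernel

$$c_{i+1,\theta}\big((a,t),(a',t')\big)=\frac{\mathbf 1[a=a']+\bar w(a,a')}{2\Lambda^8},\qquad \bar w=\frac1\Lambda\sum_{r=0}^{\Lambda-1}w_{\theta-r\delta_i}.$$

**LEMMA 4.5.** *If level $i<L$ is valid, then so is level $i+1$, except with negligible probability over the new hash function.*

*Proof.* *Size.* Split $U_i$ into at most $2N_i\Lambda^{-J}$ groups of at most $\Lambda^J$ vertices. Except with negligible probability, each group has at most $2\Lambda$ selected vertices. As $M\le N_i\Lambda^{-J}$, we get $|A|\le\Lambda^{2-J}N_i$ and $|U_{i+1}|\le N_{i+1}$.

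*Soundness.* The ends of a strand lie in one component of its snapshot. By (3.1), their merge height is at least $\theta-(r+1)\delta_i\ge\theta-\delta_{i+1}$.

*Completeness.* Assume the conclusion of Lemma 4.4. Call the maximal $\Lambda^{-8}$-strong sets of $\bar w$ *parts*. Let $C_0$ be a $\theta$-class. For $0\le r\le\Lambda$, let $C_r$ be the $(\theta-r\delta_i)$-class containing it, and let $z_r$ be the number of parts that meet $A(C_r)$. We claim that $z_0\le1$.

Suppose that $z_0\ge2$, so that every $z_r\ge2$. Fix $r<\Lambda$. Each part $S$ that meets $A(C_r)$ contains some but not all of it. Lemma 4.4 at threshold $\theta-r\delta_i$ gives

$$\bar w\big(S\cap A(C_{r+1}),\ A(C_{r+1})\setminus S\big)\ge\tfrac12\Lambda^{-7}.$$

Sum over these $z_r$ parts. Each unordered pair is counted at most twice, and it joins two of the $z_{r+1}$ parts that meet $A(C_{r+1})$. By Property 3.1,

$$\tfrac14\Lambda^{-7}z_r\le\Lambda^{-8}z_{r+1}.$$

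Thus $z_{r+1}\ge2z_r$ for every $r<\Lambda$. Then $z_\Lambda\ge2^\Lambda>N\ge|A|$, which is impossible. This proves the claim.

So $A(C_0)$ is empty or lies in one part $Z$. In the second case, consider a cut of $Z\times\{1,\dots,\Lambda^8\}$. If it separates two copies of a terminal, its weight is at least $(\Lambda^8-1)/(2\Lambda^8)\ge1/4$. Otherwise it comes from a cut of $Z$, and its weight is at least $\Lambda^{16}\Lambda^{-8}/(2\Lambda^8)=1/2$. Both bounds are at least $1/\Delta$. ∎

We next bound the cost of a call. Except with negligible probability, a strand chooses scale $j$ at most $2\Lambda^{J+7-j}$ times, and each exposure makes at most $2\Lambda$ calls. A step at scale $j$ exposes at most $2\Lambda^j$ vertices. So one call at level $i+1$ makes at most $8J\Lambda^{J+8}\le\Lambda^{J+9}$ calls at level $i$.

A thread that executes a level-$L$ call stops with $\bot$ if any call in its recursion would exceed this budget. This changes its outcome with negligible probability. We allot it exactly $2\Lambda^{(J+9)L}$ rounds.

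**4.4 Generating Clusters.** The set $U_L$ depends only on the hash functions and $Q$. We list it by following the copies of each cell through the levels, depth first. It has fewer than $M\Lambda^J$ vertices, and we store them.

For $\emptyset\ne S\subsetneq U_L$, let $m(S)=\max\{m(u,v):u\in S,\ v\in U_L\setminus S\}$. A *trial* of $S$ at $\theta\in\Theta_L$ consists of $\Lambda$ repetitions. In each, every $u\in S$ runs one call to $c_{L,\theta}$ in its own thread. The trial *succeeds* if some $u$ returns a vertex $v\notin S$, and it then reports the edge $uv$.

**LEMMA 4.6.** *Let level $L$ be valid. A reported edge has $m(u,v)\ge\theta-\delta_L$. If $\theta\le m(S)$, the trial fails with negligible probability.*

*Proof.* The first statement is soundness. If $\theta\le m(S)$, then $S$ splits a $(1/\Delta)$-strong set, so $c_{L,\theta}(S,U_L\setminus S)\ge1/\Delta$.

In one repetition, let $E_u$ be the event that thread $u$ returns a vertex outside $S$. Ignore those $u$ with $\Pr(E_u)<1/(4\Delta N)$, and let $Z$ count the other events that occur. Then $\mu=\mathbb EZ\ge1/(2\Delta)$. Since $(4\Delta N)^{6/\Lambda}\le2$, Lemma 4.2 gives $\mathbb EZ^2\le\mu+2\mu^2$. Hence

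$$\Pr(Z>0)\ge\mu^2/\mathbb EZ^2\ge1/(2\Delta+2).$$

The repetitions use disjoint rounds and fresh coins, so they are independent. ∎

---

**Algorithm 3 ClusterTree** $(Q)$

1. Draw the hash functions and list $U_L$. Start with the edgeless forest on $U_L$.
2. For $\Lambda$ phases, or until one tree remains:
   - For all trees $S$ in parallel, use binary search to find $\theta_S\in\Theta_L$ such that a trial succeeded at $\theta_S$ and failed at $\theta_S+\delta_L$. Start with a trial at 0, and count $1+\delta_L$ as a failure. Let $e_S$ be the edge reported at $\theta_S$.
   - Each tree tosses a fair coin. If $S$ shows tails and $e_S$ leads to a tree showing heads, add $e_S$ with weight $\theta_S-\delta_L$.
3. Output the weighted tree. For distinct query cells $u,v$, the estimate $\hat m(u,v)$ is the least weight on the path between their designated vertices.

---

**THEOREM 4.1.** *Fix $\varepsilon\in(0,1]$ and $\Delta$. In the cell model, let $Q$ be a set of at most $M\le N$ cells given in advance, and put $n=N/(\gamma\varphi)$. For every law $p$, Algorithm 3 reads*

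$$O\!\left(\frac{(N/M)^{1+\varepsilon}\log^{10}n}{\varphi\gamma^2}\right)$$

*independent points in one pass and uses $O(M\log^{O(1/\varepsilon)}n)$ bits. With probability at least $1-1/n$, all distinct $u,v\in Q$ satisfy*

$$m(u,v)-\gamma\le\hat m(u,v)\le m(u,v).$$

*Proof.* By Lemmas 4.1, 4.5 and 4.6, except with negligible probability, all levels are valid and no trial with $\theta\le m(S)$ fails. The algorithm aborts if $U_L$ is too large or a trial at 0 fails. Otherwise each tree joins another with probability $1/4$ in a phase. So one tree remains after $\Lambda$ phases, again except with negligible probability.

*Accuracy.* The weight $\omega(e_S)$ of an added edge satisfies

$$m(S)-2\delta_L\le\omega(e_S)\le m(e_S).$$

The right inequality and (3.1) give $\hat m\le m$.

For the other direction, consider an edge $e_S$ on the tree path from $u$ to $v$. The path meets the subtree $S$ in one segment. If $u$ or $v$ lies in $S$, then the other does not, and $m(S)\ge m(u,v)$. Otherwise the path has a second edge $e'$ leaving $S$, and $m(S)\ge m(e')\ge\omega(e')$. This edge was added in a later phase, because a tree showing tails receives only its own edge. Backward induction over the phases gives

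$$\omega(e_S)\ge m(u,v)-2\Lambda\delta_L\ge m(u,v)-\gamma .$$

*Stream length.* There are at most $\Lambda$ phases, $\Lambda$ successive trials per phase and $\Lambda$ repetitions per trial. A repetition takes $2\Lambda^{(J+9)L}$ rounds of $b=O(\Lambda^{7+2L}/(\varphi\gamma^2))$ points. The total is $O(\Lambda^{10+(J+11)L}/(\varphi\gamma^2))$. Now use (4.1) and $(J+11)/(J-10)\le1+\varepsilon$.

*Memory.* Names and counters have $O(\Lambda)$ bits, and each hash function is a polynomial with $\Lambda^J$ coefficients of that size. There are fewer than $M\Lambda^J$ threads. Each holds one counter and, at each of $L\le\Lambda$ levels, a partial snapshot with $O(\Lambda^{J+9})$ names. The total is $O(M\Lambda^{2J+11})$ bits. ∎

## 5 Discussion

Theorem 4.1 holds for every law on the cells. Background noise may carry most of the mass, and every cell may lie arbitrarily close to a threshold. The query cells can be taken from the first $M$ points of the stream, since later points are independent of them. The algorithm then arranges a small sample according to the clusters of the underlying distribution, even when the sample is far too sparse to trace those clusters.

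The points must be identically distributed during one run, because the symmetry of the kernels depends on it. An evolving stream can be handled by restarting after each run. If a run takes $T$ points and the law has not changed during the last $2T$ arrivals, the latest completed output has the stated guarantee. We claim nothing for continual drift, for adversarial order, or for the fading weights of [5].

The power of the logarithm in the memory bound is large. The result identifies the limit of what is possible, and we do not propose it as a practical replacement for DenStream.

## 6 Accuracy Evaluation

Fix $d\ge1$, $\alpha\in(0,1]$ and $H>0$. Let $\mathcal F$ be the class of densities on $[0,1]^d$ with $|f(x)-f(y)|\le H\|x-y\|^\alpha$. The stream consists of $T$ independent points from some $f\in\mathcal F$, where $T$ is known and sufficiently large. Constants may depend on $d,\alpha,H$ and $\varepsilon$.

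**6.1 Upper Bound.**

**THEOREM 6.1.** *For every fixed $\varepsilon\in(0,1]$ and every $M\ge2$, there is a one-pass algorithm with $O(M\log^{O(1/\varepsilon)}T)$ bits that has the following guarantee. For every $f\in\mathcal F$ and any $M$ points given in advance, with probability $1-o(1)$ it estimates all their merge heights with error*

$$O(T^\varepsilon)\cdot\max\left\{T^{-\alpha/(2\alpha+d)},\ (TM)^{-\alpha/(2\alpha+2d)}\right\}.$$

*Proof.* We may assume that $\varepsilon<1/(2\alpha+2d)$. Put

$$k=\left\lfloor T^{-\varepsilon}\min\left\{T^{1/(2\alpha+d)},(TM)^{1/(2\alpha+2d)}\right\}\right\rfloor .$$

Use the grid of $N=k^d$ cubes, with cubes adjacent when they share a facet. Every $f\in\mathcal F$ is at most $K=1+Hd^{\alpha/2}$. Take $\varphi=K/N$ and $\gamma=k^{-\alpha}$. Then $Kh(v)$ is the mean of $f$ on cell $v$. It differs from every value of $f$ on the closed cell by at most $\xi=H(\sqrt d/k)^\alpha$.

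A path of cells of height at least $\theta$ contains a continuous path on which $f\ge K\theta-\xi$. Conversely, suppose that $f\ge t$ on a continuous path. The closed cells that meet it have $Kh\ge t-\xi$. They form a connected subgraph, because the cells containing any one point do. So for points $x,y$ in distinct cells $u,v$,

$$|m_f(x,y)-Km(u,v)|\le\xi .$$

For points in the same cell $v$, we have $|m_f(x,y)-Kh(v)|\le\xi$, and one counter estimates $h(v)$ within $\gamma$.

Theorem 4.1, applied with $\min\{M,N\}$, now gives error $O(k^{-\alpha})$. The number of points that it reads is

$$O\big(k^{2\alpha+d}\max\{1,k^d/M\}\,k^{d\varepsilon}\log^{10}T\big)=O\big(T^{1-\varepsilon(2\alpha+d)+\varepsilon}\log^{10}T\big),$$

which is at most $T$. ∎

**6.2 Lower Bound.** An *$S$-bit algorithm* keeps one of $2^S$ states between arrivals, where $S\ge1$, and computes its answer from the final state. It may use the time and an unlimited random string for free.

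**LEMMA 6.1.** *Let $f_0,\dots,f_N$ be densities, with $N\le T$. Let $W_1,\dots,W_N$ be disjoint sets, each of $f_0$-mass $O(1/N)$. Suppose that $f_i=f_0$ outside $W_i$ and $|f_i-f_0|\le2\nu f_0$, where $\nu\log T=o(1)$. For every $S$-bit algorithm, there is an $i\ge1$ such that its answers under $f_0$ and $f_i$ have total variation distance at most*

$$0.01+O\left(\min\left\{\nu\sqrt{T/N},\ \ \nu\sqrt{TS}\,\log T/N\right\}\right).$$

*Proof.* The relative entropy between the two laws of the stream is $O(T\nu^2/N)$. Pinsker's inequality gives the first bound.

For the second, label each point by the set $W_i$ that contains it, or by 0 if there is none. The labels have the same law under all the densities. Cut the stream into $\lceil T/N\rceil$ blocks of at most $N$ points. With probability at least $0.99$, each nonzero label occurs $O(\log T)$ times in each block. Fix such labels and the random string.

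Let $Y_{t,i}$ be the list of points with label $i$ in block $t$, and let $\Pi_t$ be the state after that block. The likelihood ratio of $Y_{t,i}$ under $f_i$ against $f_0$ lies in $[1-\beta,1+\beta]$, where $\beta=O(\nu\log T)\le1/2$. All expectations and informations below are under $f_0$.

Let $\ell_{t,i}$ be the conditional mean of this ratio given $\Pi_{t-1}$ and $\Pi_t$. It is the likelihood ratio of the transition from $\Pi_{t-1}$ to $\Pi_t$, and its mean is 1. Moreover, $|\ell_{t,i}-1|$ is at most $\beta$ times the $L_1$ distance between the posterior and prior laws of $Y_{t,i}$. Since $-\ln\ell\le(1-\ell)+(1-\ell)^2$ for $\ell\ge1/2$, Pinsker's inequality gives

$$\mathbb E[-\ln\ell_{t,i}]\le\mathbb E(\ell_{t,i}-1)^2\le2\beta^2\,I(\Pi_t;Y_{t,i}\mid\Pi_{t-1}).$$

The lists $Y_{t,1},\dots,Y_{t,N}$ are independent of each other and of $\Pi_{t-1}$. So these informations sum over $i$ to at most $S$. By the chain rule, the relative entropy between the laws of the state sequence under $f_0$ and $f_i$, averaged over $i$, is at most $2\beta^2S\lceil T/N\rceil/N$. Apply Pinsker's inequality, average over the labels and the random string, and choose the best $i$. ∎

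**THEOREM 6.2.** *Let $x=(0,\dots,0)$ and $y=(1,\dots,1)$. For every one-pass $S$-bit algorithm, there is an $f\in\mathcal F$ for which, with probability at least $1/3$, its estimate of $m_f(x,y)$ has error*

$$\Omega\left(\max\left\{T^{-\alpha/(2\alpha+d)},\ (TS\log^2T)^{-\alpha/(2\alpha+2d)}\right\}\right).$$

*Proof.* For a large constant $C_1$ and a small constant $c_1$, put

$$k=\left\lceil C_1\min\left\{T^{1/(2\alpha+d)},(TS\log^2T)^{1/(2\alpha+2d)}\right\}\right\rceil,\qquad\nu=c_1k^{-\alpha}.$$

If $d=1$, let $f_0=1$. If $d\ge2$, form two interleaved combs in the unit cube:

$$X=\{u_2=0\}\cup\{ku_1\text{ is an even integer},\ u_2\le1-1/k\},$$

$$Y=\{u_2=1\}\cup\{ku_1\text{ is an odd integer},\ u_2\ge1/k\}.$$

They are path-connected and at distance $1/k$, with $x\in X$ and $y\in Y$. Let $f_0(u)=a-\nu k\,\mathrm{dist}(u,X\cup Y)$, where $a\in[1,1+\nu]$ makes the integral 1. Every path from $x$ to $y$ has a point equidistant from the two combs. Hence $m_{f_0}(x,y)\le a-\nu/2$.

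A *rung* is a segment parallel to the first axis from $u_1=j/k$ to $u_1=(j+1)/k$, for an integer $j$. Its *tent* is the function $\max\{0,1-k\,\mathrm{dist}(u,\text{rung})\}$. Choose $N=\Theta(k^d)$ disjoint cubes $W_i\subseteq[1/4,3/4]^d$ of side $O(1/k)$, each containing the disjoint supports of five tents. Obtain $f_i$ from $f_0$ by adding $\nu$ times the first tent of $W_i$ and subtracting $\nu/4$ times each of the other four.

All these functions are densities, with oscillation $O(\nu)$ and Lipschitz constant $O(\nu k)$. So they belong to $\mathcal F$ when $c_1$ is small. They also satisfy the hypotheses of Lemma 6.1.

If $d=1$, then $m_{f_0}(x,y)=1$ and $m_{f_i}(x,y)=1-\nu/4$. If $d\ge2$, the first rung joins $X$ to $Y$, and $f_i\ge a-\nu/4$ on this rung and on both combs. In either case, the merge heights under $f_0$ and $f_i$ differ by at least $\nu/4$.

For large $C_1$, Lemma 6.1 gives an $i$ for which the two laws of the answer are at distance below $1/3$. The answer therefore cannot have error below $\nu/8$ with probability at least $2/3$ under both densities. ∎

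## 7 Conclusion

For independent samples from an $\alpha$-Hölder density with $\alpha\le1$ in fixed dimension, we have determined the optimal exponents for estimating the cluster tree of named points in one pass. Keeping the unrestricted rate takes about $T^{d/(2\alpha+d)}$ bits, the size of the full histogram. Below that size, down to polylogarithmic memory, accuracy is governed by the product of stream length and memory, up to a factor $T^\varepsilon$. A longer stream can then replace the micro-clusters that do not fit.

It remains open to reduce the factor $T^\varepsilon$ to a power of $\log T$, to treat smoothness $\alpha>1$ and growing dimension, and to find the corresponding trade-off under continual drift.
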